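# A Two-Block Barrier for Contractive Sequential Updating Schemes of the Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shen, Zuo and Zhang relaxed the step sizes of the sequential updating scheme of the Lagrange multiplier for $p$-block separable convex optimization. We determine how far their method, SUSLMR, can be improved when its sweep may use any block lower triangular matrix. A metric admits a sweep whose unit correction step is contractive for all convex objectives if and only if it dominates $p+1$ explicit forms, one for each cut of the blocks into a leading and a trailing group. On a nonsingular linear system, the best one-step contraction factor over all sweeps, metrics and correction step sizes equals the rate of two-block ADMM on the worst cut. For non-scalar blocks, the optimal subproblems may be variational inequalities. Keeping the subproblems of SUSLMR costs at most a factor 2 in the metric and in the time constant, and this factor is sharp. On linear systems, in the ill-conditioned limit, the time constant of optimally tuned SUSLMR can be improved by a factor of at most $p-1$, and this is attained for every even $p\ge4$. For general convex problems we prove a bound of the same order, up to an additive $O(p^2)$, when each sweep uses its canonical metric.

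**Keywords:** alternating direction method of multipliers, multi-block, sequential updating scheme of the Lagrange multiplier, lower bound, positive semidefinite completion.

**AMS classification (2010):** 90C25, 65K05, 15A83

## 1 Introduction

We study the separable convex problem

$$\min\Big\{f(x)=\sum_{i=1}^p f_i(x_i)\ \Big|\ \sum_{i=1}^pA_ix_i=c,\ \ x_i\in\mathcal X_i,\ i=1,\dots,p\Big\},\tag{1.1}$$

where $p\ge3$, each $f_i:\mathbb R^{m_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and each $A_i\in\mathbb R^{n\times m_i}$ has full column rank. We assume that a KKT point exists and that $A=(A_1,\dots,A_p)$ has full row rank. The latter can be arranged by working in the range of $A$.

The alternating direction method of multipliers (ADMM) converges for two blocks, but its direct extension can diverge on a nonsingular $3\times3$ linear system [6]. He, Tao and Yuan [10] restored convergence by a correction step. Dai, Han, Yuan and Zhang [7] combined a correction with a multiplier update after each block (SUSLM). Shen, Zuo and Zhang [15] added two parameters and obtained SUSLMR, whose predictor is

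$$\begin{cases}
\lambda^{(1)}=\lambda-\gamma_\lambda\beta(Ax-c),\\
\tilde x_i=\arg\min\limits_{v\in\mathcal X_i}\Big\{f_i(v)-\langle\lambda^{(i)},A_iv\rangle+\frac{\mu\beta}{2\gamma_x}\|A_i(v-x_i)\|^2\Big\},\\
\lambda^{(i+1)}=\lambda^{(i)}-\mu\beta A_i(\tilde x_i-x_i),\qquad i=1,\dots,p.
\end{cases}\tag{1.2}$$

Here $\beta,\mu>0$, $\gamma_x\in(0,2)$ and $\gamma_\lambda\in(0,2\mu)$; see Remark 2.1 for the first line. The correction uses an arbitrary positive definite metric $G$. SUSLM is the case $\gamma_x=\gamma_\lambda=1$, $\mu\ge1$. The benefit of relaxation is demonstrated in [15] by experiments. We ask how much more could be gained if every proximal term and every coefficient of the sequential updates were free.

Several earlier works are close to this question. He and Yuan [11] construct correction steps for a given predictor. We treat the converse problem of finding a predictor for a given metric. Xu [18] selects mixed Jacobi and Gauss–Seidel weights from a sufficient convergence condition. Åkerman et al. [1] characterize averaged frugal splittings with minimal lifting for sums of operators. These works do not determine the best sweep for a given constraint matrix.

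Quantitative results are available for particular sweeps. The Xu–Zikatanov identity [17] gives the norm of a given subspace correction sweep, and Park [13] extends it to composite problems. Oswald and Zhou [12] bound the SOR rate through triangular truncation. Xiao, Xiao and Sun [16] show that Gaussian back substitution can be much slower than a randomized order. Our lower bound holds for all triangular sweeps at once, and it is attained on every nonsingular linear system.

The main results are the following.

1. Theorem 3.1 characterizes the metrics in which some sweep is contractive for all convex objectives. The proof constructs the sweep.
2. Theorem 4.1 gives the optimal contraction factor on each nonsingular linear system. It is the cosine of the smallest angle between leading and trailing blocks.
3. Theorem 4.2 shows that, on such systems, optimally tuned SUSLMR misses the optimal time constant by a factor of at most $p-1$, plus one. The factor is exact for even $p$, and exact up to $O(1/p)$ for odd $p$.
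4. Theorem 4.3 extends the bound of order $p$ to every convex problem, for canonical metrics and with an additive $O(p^2)$.

The key observation is that designing a sweep is a band completion problem for positive semidefinite matrices. The completion theorem is classical [8, 9]. The principle that triangular approximation is decided by cuts is due to Arveson [3], and it also appears in nested control design [14].

Section 2 defines the class of sweeps. Section 3 presents the construction and its analysis. Section 4 contains the lower bounds and examples, and Section 5 concludes.

## 2 Preliminaries

Write $u=(x,\lambda)$, and let $\partial f_i$ be the subdifferential of $f_i$ plus the indicator of $\mathcal X_i$. The operator

$$T(u)=\big(\partial f(x)-A^\top\lambda\big)\times\{Ax-c\}$$

is monotone and has a closed graph. The KKT set is $\Omega^*=T^{-1}(0)$. Let $P_i$ be the orthogonal projector onto the range of $A_i$. For $\rho>0$ and $0\le j\le p$, put

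$$S_j(x)=\sum_{i>j}A_ix_i,\qquad \ell_j(u)=\lambda-\rho S_j(x).$$

If the blocks are cut after the $j$th one, the first subproblem of two-block ADMM with penalty $\rho$ depends on $u$ only through $\ell_j(u)$.

A **sweep** is a pair $(M,\rho)$, where $\rho>0$ and $M$ is block lower triangular with $M_{ii}+M_{ii}^\top\succ0$. Given $u$, it computes

$$\hat\lambda=\lambda-\rho(Ax-c),\qquad 0\in\partial f_i(\tilde x_i)-A_i^\top\hat\lambda+\sum_{j\le i}M_{ij}(\tilde x_j-x_j),\quad i=1,\dots,p.\tag{2.1}$$

Each inclusion is a strongly monotone variational inequality in one block. Hence $\tilde x$ exists, is unique, and is Lipschitz in $u$. If $M_{ii}$ is symmetric, the inclusion is a proximal minimization. If $m_i=1$, it has the form in (1.2). The correction is

$$u^+=u-\alpha G^{-1}d,\qquad d=(Mz,w),\quad z=x-\tilde x,\quad w=A\tilde x-c,\tag{2.2}$$

with $G\succ0$ and a step size $\alpha$. Set $\hat u=(\tilde x,\hat\lambda)$ and

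$$R=\begin{pmatrix}M^{-1}&0\\ \rho AM^{-1}&\rho I\end{pmatrix},\qquad
\phi(d)=d^\top Rd=\tfrac12z^\top\big(M+M^\top-\tfrac\rho2A^\top A\big)z+\rho\big\|w+\tfrac12Az\big\|^2.\tag{2.3}$$

The sweep is **admissible** if $M+M^\top\succ\frac\rho2A^\top A$, that is, if $\phi$ is positive definite. Its **canonical metric** is then $G_M=2(R+R^\top)^{-1}$, so that $\phi(d)=\|d\|^2_{G_M^{-1}}$.

**Remark 2.1** SUSLMR is the admissible sweep

$$\rho=\gamma_\lambda\beta,\qquad M_{ii}=\frac{\mu\beta}{\gamma_x}A_i^\top A_i,\qquad M_{ij}=\mu\beta A_i^\top A_j\quad(i>j),$$

with $\alpha=\gamma\phi(d)/\|d\|_{G^{-1}}^2$ and $\gamma\in(0,2)$. In particular, $G=G_M$ and $\gamma=1$ give $\alpha=1$. Formula (3.1) of [15] prints the first and last multiplier steps as $\beta$ and $\gamma_\lambda\beta/2$. The matrices (2.4)–(2.5) used in its convergence proof correspond to $\gamma_\lambda\beta$ in both places. We use this consistent version.

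**Lemma 2.1** *The map $u\mapsto(\hat u,d)$ is a bijection onto the graph of $T$, with inverse $u=\hat u+Rd$. For an admissible sweep,*

$$\|u\|_{G_M}^2=\max_\eta\Big\{4(x-\eta)^\top M\eta+\frac1\rho\|\lambda-\rho A\eta\|^2\Big\},\tag{2.4}$$

*and consequently*

$$\|u\|_{G_M}^2\ge\frac1\rho\|\ell_j(u)\|^2,\qquad 0\le j\le p.\tag{2.5}$$

**Proof:** The inclusions in (2.1) say that $d\in T(\hat u)$, and $u-\hat u=(z,\rho(w+Az))=Rd$. Conversely, if $d\in T(\hat u)$, then $\hat u$ solves (2.1) at $u=\hat u+Rd$.

Next, $\|u\|^2_{G_M}=\max_d\{2\langle u,d\rangle-\phi(d)\}$. With $d=(2M\eta,w)$, the expression in braces is

$$4(x-\eta)^\top M\eta+2\langle\lambda-\rho A\eta,w\rangle-\rho\|w\|^2.$$

Maximizing over $w$ gives (2.4). For $\eta=(0,\dots,0,x_{j+1},\dots,x_p)$, triangularity gives $(x-\eta)^\top M\eta=0$, which proves (2.5). ∎

It follows that, for every point $v$,

$$\|u-v\|_G^2-\|u^+-v\|_G^2=2\alpha\phi(d)+2\alpha\langle\hat u-v,d\rangle-\alpha^2\|d\|^2_{G^{-1}}.\tag{2.6}$$

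By monotonicity, $\langle\hat u-v,d\rangle\ge0$ when $v\in\Omega^*$.

We also need the band completion theorem [8, 9]. We recall its proof because the algorithm uses it.

**Lemma 2.2** *Suppose that the blocks $Y_{ab}$ of a symmetric block matrix are prescribed for $|a-b|<\nu$, where $\nu\ge2$. A positive semidefinite completion exists if and only if every principal submatrix on $\nu$ consecutive blocks is positive semidefinite.*

**Proof:** Necessity is clear. Let $k>\nu$, and suppose that the leading $k-1$ blocks have been completed. Group the indices as $\{1,\dots,k-\nu\}$, $\{k-\nu+1,\dots,k-1\}$ and $\{k\}$. The leading submatrix is

$$\begin{pmatrix}U&B&X\\B^\top&C&D\\X^\top&D^\top&V\end{pmatrix},$$

where only $X$ is unknown. Put $X=BC^\dagger D$. The two known principal submatrices are positive semidefinite, so the ranges of $B^\top$ and $D$ lie in that of $C$. The Schur complement of $C$ is then $\operatorname{diag}(U-BC^\dagger B^\top,\,V-D^\top C^\dagger D)\succeq0$. Induction on $k$ finishes the proof. ∎

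## 3 A sequential updating scheme with a prescribed metric

We call a sweep **$G$-contractive** if (2.2) with $\alpha=1$ satisfies

$$\|u^+-u^*\|_G^2\le\|u-u^*\|_G^2-\|u-u^+\|_G^2\tag{3.1}$$

for every problem (1.1) with the given $A$, every $u^*\in\Omega^*$ and every $u$. We first construct such a sweep and then determine exactly when one exists.

### 3.1 Algorithm

Consider the quadratic form

$$\psi(u,\eta)=\|u\|_G^2-\frac1\rho\|\lambda-\rho A\eta\|^2-4(x-\eta)^\top M\eta.\tag{3.2}$$

Put $\xi=x-\eta$, and let $Y$ be the matrix of $\psi$ in the ordered variables

$$\eta_1,\dots,\eta_p,\ \lambda,\ \xi_1,\dots,\xi_p.$$

The $(\xi_i,\eta_j)$ block of $Y$ is $G_{ij}-2M_{ij}$, where $G_{ij}$ is the $(x_i,x_j)$ block of $G$. It lies at distance $p+1+i-j$ from the diagonal. Thus the blocks $M_{ii}$ control exactly the blocks of $Y$ at distance $p+1$. The blocks $M_{ij}$ with $i>j$ control exactly those farther away.

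**Algorithm 1 (Sequential updating with a prescribed metric).** Choose $\rho>0$ and $G\succ0$ such that

$$\|u\|_G^2\ge\frac1\rho\max_{1\le j\le p}\Big(\|\ell_j(u)\|^2+\|P_j\ell_{j-1}(u)\|^2\Big)\qquad\text{for all }u.\tag{3.3}$$

1. Set $M_{ii}=\frac\rho2A_i^\top A_i$. Complete $Y$ by Lemma 2.2 with $\nu=p+2$, and read off $M_{ij}$ for $i>j$.
2. Given $u^k$, compute $\tilde x^k$ by (2.1) and set $u^{k+1}=u^k-G^{-1}d^k$.

**Remark 3.1** The subproblems are those of (1.2) with $\mu\beta/\gamma_x=\rho/2$. Indeed, $M_{ij}=A_i^\top B_{ij}$ for some $B_{ij}$, so block $i$ uses the multiplier $\hat\lambda-\sum_{j<i}B_{ij}(\tilde x_j-x_j)$. Only the sequential multiplier updates change.

**Remark 3.2** Step 1 is performed once and does not involve $f$, $\mathcal X_i$ or $c$. In general it requires dense linear algebra. If every $A_i=I$, as in the robust PCA model of [15], and $G=G'\otimes I$, it involves only a matrix of order $2p+1$.

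### 3.2 Convergence analysis

The next lemma turns contractivity into a matrix inequality.

**Lemma 3.1** *For block lower triangular $M$, $\rho>0$ and $G\succ0$, the following are equivalent:*

*(a) $(M,\rho)$ is a $G$-contractive sweep;*

*(b) $(M,\rho)$ is an admissible sweep and $G\succeq G_M$;*

*(c) $\psi\ge0$.*

**Proof:** By (2.6), inequality (3.1) reads

$$\phi(d)+\langle\hat u-u^*,d\rangle\ge\|d\|_{G^{-1}}^2.$$

Hence (b) implies (a).

For the converse, choose $n$ independent columns of $A$. Take $f=0$ and $c=0$, and let the sets $\mathcal X_i$ force all other coordinates to vanish. Then $0\in\Omega^*$, the operator $T$ is onto, and $\langle\hat u,d\rangle=0$ on its graph. By Lemma 2.1 every $d$ occurs. So (a) gives $\phi(d)\ge\|d\|^2_{G^{-1}}$ for all $d$, which is (b).

For admissible sweeps, (2.4) shows that (b) and (c) are equivalent. It remains to derive admissibility from (c). We have

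$$\psi(0,\eta)=4\eta^\top M\eta-\rho\|A\eta\|^2\ge0.$$

Taking $\eta$ in one block gives $M_{ii}+M_{ii}^\top\succ0$, so $M$ is nonsingular. If $\psi(0,\eta)=0$, then $(0,\eta)$ minimizes $\psi$. The gradient with respect to $x$ there is $-4M\eta$, so $\eta=0$. ∎

**Theorem 3.1** *Let $G\succ0$ and $\rho>0$.*

*(i) A $G$-contractive sweep $(M,\rho)$ exists if and only if*

$$\|u\|_G^2\ge\frac1\rho\max_{0\le j\le p}\Big\|\lambda-\rho\sum_{i>j}A_ix_i\Big\|^2\qquad\text{for all }u.\tag{3.4}$$

*(ii) One with $M_{ii}=\frac\rho2A_i^\top A_i$ exists if and only if (3.3) holds. In particular, one exists whenever $G/2$ satisfies (3.4).*

**Proof:** By Lemma 3.1, we must decide when $Y$ has a positive semidefinite completion.

(i) Apply Lemma 2.2 with $\nu=p+1$. The groups of $\nu$ consecutive variables are

$$(\eta_{j+1},\dots,\eta_p,\lambda,\xi_1,\dots,\xi_j),\qquad 0\le j\le p.$$

Set all other variables to zero. Then $x=\xi+\eta$ is arbitrary, $A\eta=S_j(x)$ and $\xi^\top M\eta=0$. Hence $\psi=\|u\|_G^2-\|\ell_j(u)\|^2/\rho$, and the condition of Lemma 2.2 is (3.4).

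(ii) Now $\nu=p+2$, and the groups are $(\eta_j,\dots,\eta_p,\lambda,\xi_1,\dots,\xi_j)$ for $1\le j\le p$. On such a group, $u$ and $\eta_j$ are arbitrary and $\xi^\top M\eta=(x_j-\eta_j)^\top M_{jj}\eta_j$. Put $v=\rho A_j\eta_j$. Since $\rho A_jx_j=\ell_j-\ell_{j-1}$,

$$\rho\psi=\rho\|u\|_G^2-\|\ell_j-v\|^2-2\langle\ell_j-\ell_{j-1}-v,v\rangle
=\rho\|u\|_G^2-\|\ell_j\|^2+2\langle\ell_{j-1},v\rangle+\|v\|^2.$$

Minimizing over $v$ in the range of $A_j$ gives (3.3). ∎

**Theorem 3.2** *The iterates of Algorithm 1 converge to a point of $\Omega^*$. Moreover, let $H\succ0$ satisfy $\|S_j(x)\|\le\|x\|_H$ for all $j$ and $x$. Then $G=\operatorname{diag}(4\rho H,4I/\rho)$ satisfies (3.3). With this $G$ and $\lambda^0=0$, the averages $\bar x^k=\frac1k\sum_{l<k}\tilde x^l$ satisfy*

$$f(\bar x^k)-f(x^*)+r\|A\bar x^k-c\|\le\frac2k\Big(\rho\|x^0-x^*\|_H^2+\frac{r^2}\rho\Big)$$

*for every solution $x^*$ and every $r\ge0$.*

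**Proof:** By (3.1), the iterates are bounded and $d^k\to0$. Hence $u^k-\hat u^k=Rd^k\to0$. Since $d^k\in T(\hat u^k)$, every cluster point lies in $\Omega^*$. Applying (3.1) to one cluster point gives convergence.

The inequality $\|\ell_j(u)\|^2\le2\|\lambda\|^2+2\rho^2\|x\|_H^2$ gives (3.3). For $v=(x^*,\lambda)$, convexity gives

$$\langle\hat u^l-v,d^l\rangle\ge f(\tilde x^l)-f(x^*)-\langle\lambda,A\tilde x^l-c\rangle.$$

By (2.6) and $G\succeq G_M$, the left side is at most $\frac12\big(\|u^l-v\|_G^2-\|u^{l+1}-v\|_G^2\big)$. Sum over $l<k$, use Jensen's inequality, and maximize over $\|\lambda\|\le r$. ∎

The constants do not depend on $p$, and $H$ need only dominate each cut separately.

## 4 Lower bounds and extremal examples

We first compare all sweeps on linear systems, where exact answers are possible, and then turn to general convex problems.

### 4.1 Results on linear systems

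In this subsection $f=0$, $\mathcal X_i=\mathbb R^{m_i}$, and $A$ is square and nonsingular. For a sweep, define its **contraction factor** and **time constant** by

$$q=\inf_{G\succ0}\ \sup_{u\ne u^*}\ \min_{\alpha\in\mathbb R}\frac{\|u-\alpha G^{-1}d-u^*\|_G}{\|u-u^*\|_G},\qquad \tau=\frac1{1-q^2}.$$

This allows every metric and every correction step size, including adaptive ones.

Here $\langle u-u^*,d\rangle=\phi(d)$. If the sweep is not admissible, then $\phi$ vanishes at some $d\ne0$, because it is positive on the vectors $(0,w)\ne0$. In that case $q=1$, so only admissible sweeps need to be considered.

**Lemma 4.1** *For an admissible sweep, put $J=I-\frac\rho2AM^{-1}A^\top$ and $E(x)=\|(x,0)\|^2_{G_M}/\rho$. Then*

$$q=\|J\|,\qquad \tau=\max_{x\neq0}\frac{E(x)}{\|Ax\|^2}.$$

*The value $q$ is attained by $G=G_M$ and $\alpha=1$, and it is the spectral radius of that iteration.*

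**Proof:** We have $u-u^*=Wd$ for a nonsingular matrix $W$. Let $Z=AM^{-1}A^\top$ and write $d=(A^\top a,\,b-\frac12Za)$. Then $\hat\lambda=-a$ and $Az=Za$, so

$$A(x-x^*)=b+\tfrac12Za,\qquad \lambda=\rho b-Ja.$$

For another vector $d'$ with coordinates $(a',b')$, the identity $\frac\rho2Z=I-J$ gives

$$d'^\top Wd=\frac1\rho\,a'^\top(I-J^\top J)a+\rho\langle b',b\rangle+\langle Ja',b\rangle-\langle b',Ja\rangle.\tag{4.1}$$

The symmetric part of this form is $\phi$. Thus admissibility is equivalent to $\|J\|<1$. Since $\langle(x,0),d\rangle=\langle Ax,a\rangle$, we also get

$$E(x)=\|Ax\|^2_{(I-J^\top J)^{-1}}.$$

It remains to prove the claims about $q$.

By (4.1), $G_M^{1/2}WG_M^{1/2}=I+K$, where $K$ is skew and

$$\sigma:=\|K\|=\|J(I-J^\top J)^{-1/2}\|=\frac{\|J\|}{\sqrt{1-\|J\|^2}}.$$

In the coordinates $G_M^{1/2}(u-u^*)$, the iteration with $G=G_M$ and $\alpha=1$ has the normal matrix $K(I+K)^{-1}$. Its norm and spectral radius equal $\sigma/\sqrt{1+\sigma^2}=\|J\|$.

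Now let $G\succ0$ be arbitrary. We may assume $\sigma>0$. Take an invariant plane of $K$ with eigenvalues $\pm\mathrm i\sigma$. On it, $(I+K)^{-1}=(I-K)/(1+\sigma^2)$. In the corresponding plane of errors, choose a basis $e,e'$ that is orthogonal for both $G_M$ and $G$. Scale and label it so that

$$\|e\|_{G_M}^2=\|e'\|_{G_M}^2=1+\sigma^2,\qquad \|e'\|_G\le\|e\|_G.$$

At $u=u^*+e$ we have $\langle e,d\rangle=1$ and $|\langle e',d\rangle|=\sigma$. Bessel's inequality gives $\|d\|^2_{G^{-1}}\ge(1+\sigma^2)/\|e\|_G^2$. Therefore

$$\min_\alpha\|e-\alpha G^{-1}d\|_G^2=\|e\|_G^2-\frac1{\|d\|^2_{G^{-1}}}\ge\frac{\sigma^2}{1+\sigma^2}\|e\|_G^2.$$

Hence $q\ge\|J\|$. ∎

The formula for $\tau$ is of Xu–Zikatanov type [17]. A similar spectral structure occurs for graph splitting methods on subspaces [2].

For $1\le j<p$, let $\vartheta_j$ be the smallest angle between the ranges of $(A_1,\dots,A_j)$ and $(A_{j+1},\dots,A_p)$. Two-block ADMM on this cut is the Douglas–Rachford method for their orthogonal complements, and its linear rate is $\cos\vartheta_j$ [4]. The oblique projector $Ax\mapsto S_j(x)$ has norm $1/\sin\vartheta_j$. Put

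$$\kappa=\max_{1\le j<p}\frac1{\sin^2\vartheta_j}=\max_{0\le j\le p}\ \max_{x\ne0}\frac{\|S_j(x)\|^2}{\|Ax\|^2}.$$

**Theorem 4.1** *On a nonsingular linear system, every sweep has $\tau\ge\kappa$. For each $\rho>0$ some sweep attains equality, so*

$$\min_M q=\max_{1\le j<p}\cos\vartheta_j.$$

*Moreover, some sweep with $M_{ii}=\frac\rho2A_i^\top A_i$ has $\tau\le2\kappa$.*

**Proof:** By (2.5), $E(x)\ge\|S_j(x)\|^2$ for all $j$. Lemma 4.1 gives $\tau\ge\kappa$.

For $\delta>0$, the metric

$$G=\operatorname{diag}\big((1+\delta)\rho\kappa A^\top A,\ (1+\delta^{-1})I/\rho\big)$$

satisfies (3.4). Theorem 3.1(i) and Lemma 3.1 give an admissible $M_\delta$ with $G_{M_\delta}\preceq G$. Its time constant is at most $(1+\delta)\kappa$.

The matrices $J_\delta$ are bounded. Along a sequence $\delta\to0$ they converge to some $J$ with $\|J\|^2\le1-1/\kappa<1$. Hence $M_\delta=\frac\rho2A^\top(I-J_\delta)^{-1}A$ converges to a block lower triangular matrix $M$. The limit is admissible, because

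$$I-J^\top J=\tfrac\rho2AM^{-\top}\big(M+M^\top-\tfrac\rho2A^\top A\big)M^{-1}A^\top\succ0.$$

Its time constant is $\kappa$. The same argument with $2G$ and Theorem 3.1(ii) proves the last assertion. ∎

For example, the system of [6] has columns $(1,1,1)^\top$, $(1,1,2)^\top$ and $(1,2,2)^\top$. The two values of $1/\sin^2\vartheta_j$ are $15$ and $18$. The best contraction factor on it is therefore exactly $\sqrt{17/18}$.

We now construct the extremal systems. Let $s_0=s_p=0$ and $\max_j|s_j|=1$. Define $\bar x\in\mathbb R^p$ by $\bar x_j=s_{j-1}-s_j$, so that $\bar x\perp\mathbf 1$. Let $\Pi_1$ and $\Pi_3$ be the orthogonal projectors onto $\mathbf 1$ and $\bar x$, and let $\Pi_2=I-\Pi_1-\Pi_3$. With scalar blocks, take

$$A^\varepsilon=\sqrt p\,\Pi_1+\varepsilon\Pi_2+\varepsilon^2\Pi_3.\tag{4.2}$$

As $\varepsilon\to0$, every column tends to the unit vector $e=\mathbf 1/\sqrt p$, and $\varepsilon^2(A^\varepsilon)^{-1}\to\Pi_3$. Consequently

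$$S_j(\bar x)\to s_je,\qquad \kappa\|A^\varepsilon\bar x\|^2\to1,\qquad \kappa\to\infty.\tag{4.3}$$

**Theorem 4.2** *Let $\tau_{\rm R}$ be the infimum of $\tau$ over all parameters of SUSLMR. On every nonsingular linear system,*

$$\kappa\le\tau_{\rm R}\le(p-1)\kappa+1.$$

*For every $p\ge3$ there is a family (4.2) with*

$$\liminf_{\varepsilon\to0}\frac{\tau_{\rm R}}\kappa\ge\begin{cases}p-1,&p\text{ even},\\ \sqrt{p(p-2)},&p\text{ odd}.\end{cases}$$

**Proof:** Put $t=2/\gamma_x-1>0$ and $\omega=\gamma_\lambda/(2\mu)\in(0,1)$. For given $x$, write $y_j=A_jx_j$ and $\bar S_j=\frac12(S_{j-1}+S_j)$. With $v_j=A_j\eta_j$, formula (2.4) becomes

$$\omega E(x)=\max_{v_j\in\operatorname{ran}A_j}\Big\{2\sum_j\big\langle\bar S_j+\tfrac t2y_j,v_j\big\rangle-t\sum_j\|v_j\|^2-(1-\omega)\Big\|\sum_jv_j\Big\|^2\Big\}.$$

The last term equals $\min_g\{\|g\|^2/(1-\omega)-2\langle g,\sum_jv_j\rangle\}$. The resulting quadratic is strongly concave in $v$ and strongly convex in $g$, so we may exchange the two operations:

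$$\omega E(x)=\min_g\Big\{\frac1t\sum_j\big\|P_j(\bar S_j-g)+\tfrac t2y_j\big\|^2+\frac{\|g\|^2}{1-\omega}\Big\}.\tag{4.4}$$

*Upper bound.* Taking $t=1$ and $g=0$ gives

$$\omega E(x)\le\sum_{j=0}^{p-1}\|S_j\|^2\le\big(1+(p-1)\kappa\big)\|Ax\|^2.$$

Now let $\omega\to1$.

*A lower bound free of parameters.* Put

$$a^2=\tfrac14\sum_j\|y_j\|^2,\qquad b(g)^2=\sum_j\|P_j(\bar S_j-g)\|^2.$$

The cross terms in (4.4) telescope:

$$\sum_j\langle\bar S_j-g,y_j\rangle=\tfrac12\big(\|S_0-g\|^2-\|g\|^2\big)\ge-\|g\|^2.$$

Therefore

$$E(x)\ge\min_g\Big\{\frac{ta^2+b(g)^2/t}{\omega}+\frac{\|g\|^2}{1-\omega}\Big\}\ge\min_g\Big(\sqrt{2ab(g)}+\|g\|\Big)^2.\tag{4.5}$$

The last expression contains no parameters. It is continuous in the columns of $A$ and in $g$, and it is at least $\|g\|^2$. Hence, for $x=\bar x$, its minimum converges to the minimum at $\varepsilon=0$. By Lemma 4.1 and (4.3), that limit is a lower bound for $\liminf\tau_{\rm R}/\kappa$.

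*The example.* Let $h=\lfloor(p-1)/2\rfloor$. Choose $s_1,\dots,s_{p-1}\in\{\pm1\}$ with exactly $h$ negative entries and exactly $h$ sign changes. This is possible because each sign occurs at least $h\ge\lceil(h+1)/2\rceil$ times. At $\varepsilon=0$, with $\zeta=\langle e,g\rangle$,

$$a^2=h+\tfrac12,\qquad b(0)^2=p-1-a^2,\qquad b(g)^2=b(0)^2-2\zeta\sum_js_j+p\zeta^2.$$

If $p$ is odd, then $\sum_js_j=0$. So $2ab(g)\ge2ab(0)=\sqrt{p(p-2)}$, as required.

If $p$ is even, then $\sum_js_j=1$ and $a^2=b(0)^2=(p-1)/2$. For $\zeta\notin[0,2/p]$ we have $2ab(g)\ge p-1$. For $0\le\zeta\le2/p\le\frac12$, the Cauchy–Schwarz inequality gives $b(0)b(g)\ge b(0)^2-\zeta$. Thus

$$2ab(g)\ge p-1-2\zeta\ge\big(\sqrt{p-1}-\zeta\big)^2.$$

Since $\|g\|\ge\zeta$, the last expression in (4.5) is at least $p-1$ in both cases. ∎

The blocks in this example are scalar. The optimal sweep therefore solves subproblems of the same form as SUSLMR.

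**Remark 4.1** On other systems the relaxation of [15] closes the whole gap. Let $p$ be even and $s=(0,1,0,1,\dots,1,0)$. Taking $\omega=\frac12$ and $g=e/2$ in (4.4) gives $\lim_{\varepsilon\to0}\tau/\kappa\le1+pt/2$, which tends to $1$ as $\gamma_x\to2$. For SUSLM we have $t=1$ and $\omega\le\frac12$, so (4.5) gives $\liminf\tau/\kappa\ge p/2$.

The factor 2 in Theorem 4.1, and hence in Theorem 3.1(ii), cannot be reduced by any symmetric proximal terms.

**Proposition 4.1** *There are nonsingular systems with three blocks of dimension two on which every sweep with symmetric diagonal blocks has $\tau\ge(2-o(1))\kappa$, uniformly in the sweep.*

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. Use (4.2) with complex projectors and $s=(0,1,\mathrm i,0)$, so that $\bar x=(-1,1-\mathrm i,\mathrm i)$. The limits (4.3) still hold. Let $\bar\eta=(0,1,\mathrm i)$.

For $(x,\eta)=(\bar x,\bar\eta)$, the real number $(x-\eta)^\top M\eta$ is $-(M_{22})_{21}$. For $(x,\eta)=(\mathrm i\bar x,\mathrm i\bar\eta)$ it is $(M_{22})_{12}$. If $M_{22}$ is symmetric, one of these is nonnegative. For that pair, (2.4) gives

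$$E(x)\ge\|A^\varepsilon\bar\eta\|^2\to|1+\mathrm i|^2=2.$$

Lemma 4.1 and (4.3) finish the proof. ∎

### 4.2 Results on general convex problems

We return to an arbitrary problem (1.1). For an admissible sweep corrected with $G=G_M$ and a fixed $\alpha\in(0,2)$, put

$$\tau(u)=\frac{\|u-u^*\|^2_{G_M}}{\|u-u^*\|_{G_M}^2-\|u^+-u^*\|_{G_M}^2},\qquad u^*\in\Omega^*,\ u\notin\Omega^*.$$

**Theorem 4.3** *Let $(M,\rho)$ be admissible and $\alpha\in(0,2)$. Let $\tau_0$ be the corresponding quantity for SUSLMR with $\mu=\gamma_x=\gamma_\lambda=\gamma=1$, $\beta=\rho/(4\sqrt p)$ and its own canonical metric. There is a homeomorphism $\Psi$ of the space of iterates, fixing every KKT point, such that*

$$\sqrt{\tau_0(\Psi(u))}\le13\sqrt{p\,\tau(u)}+2p$$

*for all $u^*\in\Omega^*$ and $u\notin\Omega^*$.*

**Proof:** The subscript $0$ refers to this instance of SUSLMR. Define $\Psi(u)=\hat u+R_0d$. By Lemma 2.1, SUSLMR started at $\Psi(u)$ produces the same pair $(\hat u,d)$. Both predictors are continuous, so $\Psi$ is a homeomorphism. It fixes $\Omega^*$, where $d=0$.

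After a translation and a linear change of the $f_i$, we may assume $u^*=0$, $c=0$ and $0\in\partial f_i(0)$. Put $r=\|u\|_{G_M}$.

*Step 1: comparison of the metrics.* We have

$$x^\top M_0\eta=\beta\sum_j\langle S_{j-1}(x),A_j\eta_j\rangle,\qquad 2\eta^\top M_0\eta=\beta\sum_j\|A_j\eta_j\|^2+\beta\|A\eta\|^2.$$

Insert these in (2.4) and use $\|\lambda-\beta A\eta\|^2\le2\|\lambda\|^2+2\beta^2\|A\eta\|^2$. This gives

$$\|u\|_{G_0}^2\le2\beta\sum_{j=0}^{p-1}\|S_j(x)\|^2+\frac2\beta\|\lambda\|^2.\tag{4.6}$$

By (2.5), $\|\lambda\|\le\sqrt\rho\,r$ and $\|S_j(x)\|\le2r/\sqrt\rho$. Hence $G_0\preceq10\sqrt p\,G_M$, or equivalently $\phi_0\ge\phi/(10\sqrt p)$.

*Step 2: size of the predictor.* First, $\|\hat\lambda\|=\|\ell_0(u)\|\le\sqrt\rho\,r$. For $0\le j\le p$, put

$$x'=(\tilde x_1,\dots,\tilde x_j,0,\dots,0),\qquad d'=\big(M(x-x'),Ax'\big).$$

Then $u=(x',\hat\lambda)+Rd'$. Monotonicity of $\partial f_1,\dots,\partial f_j$ and triangularity of $M$ give $\langle(x',\hat\lambda),d'\rangle\ge0$. Hence $\phi(d')\le\langle u,d'\rangle\le r\sqrt{\phi(d')}$, and (2.3) yields

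$$\frac\rho4\Big\|Ax+\sum_{i\le j}A_i\tilde x_i\Big\|^2\le\phi(d')\le r^2.$$

Comparing the indices $j$ and $p$ gives $\|S_j(\tilde x)\|\le4r/\sqrt\rho$. By (4.6),

$$\|\hat u\|_{G_0}^2\le16\sqrt p\,r^2.$$

*Step 3: size of $R_0d$.* Write $d=(M_0z,w)$. Then

$$R_0d=\big(z,\beta(w+Az)\big),\qquad \phi_0(d)=\frac\beta2\Big(\sum_i\|A_iz_i\|^2+\|w\|^2+\|w+Az\|^2\Big).$$

Since $\|S_j(z)\|^2\le p\sum_i\|A_iz_i\|^2$, inequality (4.6) gives $\|R_0d\|_{G_0}^2\le4p^2\phi_0(d)$.

*Step 4: comparison of the progress.* Let $\delta=\langle\hat u,d\rangle\ge0$. By (2.6), the denominators of $\tau(u)$ and $\tau_0(\Psi(u))$ are

$$\Delta=\alpha(2-\alpha)\phi(d)+2\alpha\delta\le\phi(d)+4\delta,\qquad \Delta_0=\phi_0(d)+2\delta.$$

Thus $\Delta_0\ge\Delta/(10\sqrt p)$ and $\Delta_0\ge\phi_0(d)$. Combining Steps 2 and 3,

$$\sqrt{\tau_0(\Psi(u))}\le\frac{\|\hat u\|_{G_0}+\|R_0d\|_{G_0}}{\sqrt{\Delta_0}}\le\sqrt{160\,p\,\tau(u)}+2p.$$

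Since $\sqrt{160}<13$, the proof is complete. ∎

When the KKT point is unique, we may take the supremum over $u$, or the upper limit as $u\to u^*$. So the same bound holds for the global and local time constants. By Theorems 4.1 and 4.2, the factor $p$ multiplying $\tau$ cannot be replaced by $o(p)$.

## 5 Conclusions

The contractive sweeps of the form (2.1)–(2.2) are governed by the cuts of the block sequence. These cuts determine exactly which metrics can be realized. On nonsingular linear systems they also determine the best contraction factor, which is that of the slowest two-block ADMM. The subproblems of SUSLMR suffice to come within a factor 2 of the best time constant, whereas its fixed pattern of multiplier updates can lose a factor $p-1$.

Two restrictions remain. For a non-canonical metric, our lower bounds concern the worst one-step contraction, and we do not bound the asymptotic rate over many steps. Also, the optimal sweep is dense in general, so we compare iteration counts and not arithmetic cost.
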